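# CONVOLUTIVE BOUNDED COMPONENT ANALYSIS WITH SHORT RECORDS: ERROR RATES AND EXACT RECOVERY FOR CONDITIONALLY INDEPENDENT SOURCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convolutive Bounded Component Analysis objective of Inan and Erdogan compares the spectral log-determinant of the separator outputs with their ranges. Its published guarantees use the true ranges, or a record containing all $2^n$ corners of a box, where $n$ is the number of sources times the length of the overall filter. This article shows that one record of length $N\gtrsim n\log^3 (2n)$ is enough. The mixture is noiseless and FIR equalizable. The sources may be dependent in space and time. They are assumed to be jointly sub-Gaussian and, given an arbitrary hidden variable, independent with some probability near both ends of their ranges. If the conditional densities are bounded below near the ends, then with high probability every global maximizer has interference amplitude $O(n/N)$, averaged over the outputs. For two or more sources, no estimator has a better worst-case order. If the ends are atoms, as in PAM, the global maximizers are exactly the perfect separators. Linear programs attain the same accuracy from a sufficiently good constant-accuracy start. Efficient global maximization is not addressed.

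***Index Terms***— Convolutive Blind Source Separation, Bounded Component Analysis, Dependent Sources, Sample Complexity, Minimax Rate.

## 1. INTRODUCTION

Bounded Component Analysis (BCA) separates sources through the shape of their joint domain and does not require their independence [2,3]. Inan and Erdogan [1] gave a BCA objective for convolutive mixtures and showed that its global maximizers are perfect separators. They named two motivations: dependent sources, and better performance on short records.

The second motivation has lacked a theorem. The proof in [1] identifies the range of an output with the $\ell_1$ norm of its overall filter, and [4] also works with true ranges. For sample ranges, this identity holds for all filters only when the source windows visit every corner of an $n$-dimensional box, which is the assumption of the deterministic framework [5]. For three sources and an overall filter of length twenty, that takes at least $2^{60}$ samples.

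This article analyzes the objective on a single record. For the source class of Section 2, we obtain the following.

- **Record length.** Once $N\gtrsim n\log^3(2n)$, all approximate global maximizers are approximate separators. The constants do not depend on the equalizable channel, the number of sources or the filter length.
- **Accuracy.** If the conditional probability of coming within $t$ of each end is at least of order $t^\alpha$, the error is $O((n/N)^{1/\alpha})$. It is zero when the ends are atoms. For $\alpha=1$, the interference bound falls by 20 dB per decade of record length, against 10 dB at the usual root-$N$ rate.
- **Optimality.** For $\alpha=1$ and at least two sources, the order $n/N$ is minimax, even if the sources are known to be independent and uniform.

For instantaneous mixtures, the corner assumption has been weakened to sufficient scattering [6,7], and finite-record results for small binary systems appear in [8]. Fast rates are known in the deconvolution of discrete inputs [9]. The closest statistical result is that of Yi and Neykov [10] on $\ell_\infty$ regression with uniform noise. For independent rows they obtain the rate dimension over sample size, up to a logarithm. We borrow their use of the samples that lie near an end of the range.

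The present problem is blind and nonconvex, and its data rows are overlapping windows of one dependent process. The overlap is the main difficulty, since the output of a narrowband filter has too few independent fluctuations for a direct union bound. Mendelson, Rauhut and Ward [11] met this obstacle in compressed sensing, and we follow their plan of showing that every output is spread over many instants before subsampling. We prove the spreading by exposing frequency bands in order of gain. The spectral form of the objective in [1] is also used in an essential way: it lets us discard narrow peaks of the frequency response.

Section 2 fixes the model. Section 3 contains the theorems and proofs. Section 4 treats implementation, and Section 5 gives examples and limitations.

## 2. FINITE RECORD CONVOLUTIVE BCA SETUP

- There are $p$ real sources, shifted and scaled so that $s_i(k)\in[-1,1]$. Fix $\alpha\ge0$, $\delta>0$, $K\ge1$ and $\sigma\in[0,\frac12]$.

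  – **(A1)** There is a random object $Z$ given which all the $s_i(k)$ are independent, and
  $$\Pr(s_i(k)\ge 1-t\mid Z)\ge\delta t^\alpha,\qquad \Pr(s_i(k)\le -1+t\mid Z)\ge\delta t^\alpha$$
  for $\sigma\le t\le\frac12$, where $0^0=1$.

  – **(A2)** There is $\mu\in[-1,1]^p$ such that, for every finitely supported array $a$,
  $$\mathbb E\exp\Big(\sum_{i,k}a_i(k)(s_i(k)-\mu_i)\Big)\le e^{K^2\|a\|^2/2}.$$

  (A1) is a quantitative form of domain separability in space and time. The main case is $\sigma=0$, and $\sigma>0$ allows blurred ends. (A2) strengthens boundedness of the source spectrum. Stationarity is not required.

- The mixtures $\boldsymbol y(k)\in\mathbb R^q$ come from an FIR system $\mathbb H$ of order $L-1$. The separator $\mathbb W$ is $p\times q$ of order $M-1$. The overall system $\mathbb G=\mathbb W\mathbb H$ has length $P=L+M-1$, and we put $n=pP$. A separator is *perfect* if $\mathbb G$ is a permutation with nonzero gains and delays. The channel is *equalizable* if a perfect separator of order $M-1$ exists.

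- The outputs $o_i(k)$ are available for $k=1,\dots,N$ and have sample ranges $\hat{\mathcal R}(o_i)$. With $\Pi(f)$ the orthogonal projector onto the column space of $\mathbb H(f)$, the objective is
$$\hat J(\mathbb W)=\frac12\int_{-1/2}^{1/2}\log\det\big(\mathbb W\Pi\mathbb W^H\big)\,df-\sum_{i=1}^p\log\hat{\mathcal R}(o_i).\tag{1}$$
We set $\hat J=-\infty$ if $\det\mathbb G\equiv0$. Since $\mathbb W\Pi\mathbb W^H=\mathbb G(\mathbb H^H\mathbb H)^{-1}\mathbb G^H$, the first term is $\int\log|\det\mathbb G|\,df$ plus a constant. The same is true of the spectral term of [1], so (1) is that objective with sample ranges. The projector replaces the spectral estimate used there. It is $I$ when $q=p$, and Section 4 recovers it from the record when $q>p$.

- A row of $\mathbb G$ is a vector $g\in\mathbb R^n$ with taps $g(l)\in\mathbb R^p$. The unit vector $e_{(i,l)}$ selects source $i$ at delay $l$. The separation error is
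$$\operatorname{Err}(\mathbb G)=\min\frac1p\sum_{i=1}^p\Big\|\frac{g_i}{\|g_i\|}\pm e_{(\pi(i),l_i)}\Big\|,$$
minimized over permutations $\pi$, delays and signs.

We write $\|\cdot\|$ for Euclidean and operator norms, and $|\hat g(f)|$ for the Euclidean norm of $\hat g(f)=\sum_l g(l)e^{-j2\pi fl}$. For an array $x$, the $N\times n$ matrix $\mathcal T(x)$ is defined by $(\mathcal T(x)g)_k=\sum_l g(l)\cdot x(k-l)$. Let $r(g)$ be half the range of the entries of $\mathcal T(s)g$, and put
$$\Lambda(g)=\int_{-1/2}^{1/2}|\hat g(f)|\,df,\qquad d(g)=\big(\|g\|^2-\|g\|_\infty^2\big)^{1/2}.$$
Then $r(g)\le\|g\|_1$ and $\|g\|_\infty\le\Lambda(g)\le\|g\|$. Finally, set
$$\varepsilon=\sigma+(n/N)^{1/\alpha}\quad(\alpha>0),\qquad \varepsilon=\sigma\quad(\alpha=0).$$
Throughout, $N\ge3$. Unless stated otherwise, $c,C,c_i,C_i$ are positive and depend only on $\alpha,\delta,K$.

## 3. A FINITE RECORD ANALYSIS OF CONVOLUTIVE BCA

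### 3.1. The separation theorem

**Theorem 1:** Assume (A1), (A2) and an equalizable channel. There are $C_0,C$ such that, if $N\ge C_0n\log^3N$ and $\sigma\le1/C_0$, the following holds with probability at least $1-0.01/n$. For every $\Delta\ge0$ and every separator,
$$\hat J(\mathbb W)\ge\sup\hat J-p\Delta\quad\Longrightarrow\quad \operatorname{Err}(\mathbb W\mathbb H)\le C(\varepsilon+\Delta).$$
If $\alpha=\sigma=0$, the global maximizers are exactly the perfect separators.

The following inequalities take the place of the $\ell_1$ identity of [1]. They are proved in Section 3.2.

**Proposition 1:** Under the assumptions of Theorem 1 on the sources, $N$ and $\sigma$, there are $c_1\in(0,1)$ and $0\le t\le\min(\frac12,C\varepsilon)$ such that, with probability at least $1-0.01/n$, every $g\in\mathbb R^n$ satisfies
$$r(g)\ge(1-t)|g_a|+c_1\|g-g_ae_a\|\quad\text{for every coordinate }a,\tag{2}$$
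$$r(g)\ge(1-t)\Lambda(g)+\tfrac{c_1}{4}d(g).\tag{3}$$

**Proof of Theorem 1:** Up to a constant, $\hat J$ equals
$$J_0=\int\log|\det\mathbb G|\,df-\sum_i\log r(g_i).$$
Row scaling leaves $J_0$ unchanged, so take $\|g_i\|=1$ and write $d_i=d(g_i)$. A perfect separator has $J_0\ge0$. Hence the given separator has $J_0\ge-p\Delta$.

The inequalities of Hadamard and Jensen give $\int\log|\det\mathbb G|\le\sum_i\log\Lambda(g_i)$. By (3), $r(g_i)/\Lambda(g_i)\ge(1-t)(1+c_1d_i/4)$. Therefore
$$J_0\le2pt-\frac{c_1}8\sum_id_i,\tag{4}$$
and $\sum_i d_i\le Cp(t+\Delta)$.

Assign each row to a source carrying its largest tap. The row is within $\sqrt2d_i$ of the corresponding signed unit vector. It remains to bound the number $m$ of sources that receive no row.

Let $b_1,\dots,b_p$ be the $L^2$ norms of the columns of $\mathbb G$. Then $\sum b_i^2=p$, and the $m$ unassigned columns contribute at most $\sum d_i^2$. Apply Hadamard and Jensen to the columns, and use $(1-b)^2\ge\frac12-b^2$:
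$$\int\log|\det\mathbb G|\le\sum_i(b_i-1)=-\frac12\sum_i(1-b_i)^2\le-\frac m4+\frac12\sum_id_i^2.$$
By (2), $r(g_i)\ge(1-t)(\sqrt{1-d_i^2}+c_1d_i)\ge(1-t)e^{-Cd_i}$. Thus $J_0\ge-p\Delta$ forces $m\le Cp(t+\Delta)$. Reassigning $m$ rows, at a cost of at most $2$ each, yields a permutation and the error bound.

If $\alpha=\sigma=0$, then $t=0$ and (4) gives $\sup J_0=0$. Every perfect separator attains this value, and every maximizer has zero error. ∎

### 3.2. Proof of the range inequalities

We use four standard results, in which the constants are absolute.

- **(T1)** [13] If $F$ is a $Q$-Lipschitz function of a standard Gaussian vector, then $\Pr(F-\mathbb EF>Qu)\le e^{-u^2/2}$. If $F$ is a convex $Q$-Lipschitz function of independent variables in $[-1,1]$, Talagrand's inequality gives $\Pr(|F-\mathbb EF|\ge Qu)\le Ce^{-cu^2}$.
- **(T2)** Talagrand's comparison theorem [13, Sec. 8.6]: if $\mathbb Ee^{\langle a,x\rangle}\le e^{K^2\|a\|^2/2}$ for all $a$, and $\mathcal A$ is bounded and symmetric, then with probability at least $1-2e^{-u^2}$,
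$$\sup_{\mathcal A}\langle a,x\rangle\le CK\big(\mathbb E\sup_{\mathcal A}\langle a,\gamma\rangle+u\sup_{\mathcal A}\|a\|\big),$$
where $\gamma$ is standard Gaussian.
- **(T3)** [14] Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$. Let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathbb EY$. Then $\Pr(\lambda_{\min}(Y)\le\mu_-/2)\le ne^{-\mu_-/(8R)}$, and $\Pr(\|Y\|\ge u)\le n2^{-u/R}$ for $u\ge6\mu_+$.
- **(T4)** [15] Given $N$ points in $\mathbb R^n$, take a uniformly random subset of a fixed size at least $C\eta^{-2}(n+\log(1/\gamma))$. With probability at least $1-\gamma$, the fractions of the subset and of all points that lie in a halfspace differ by at most $\eta$, for all halfspaces.

Split the rows of $\mathcal T(x)$ into consecutive blocks $\mathcal T(x)_b$ of $P$ rows, the last possibly shorter. Block $b$ involves a window $S_b$ of fewer than $2P$ instants, and blocks of equal parity have disjoint windows. By Parseval's identity and Bernstein's inequality for trigonometric polynomials,
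$$\|\mathcal T(x)_b\|\le\sup_f\Big|\sum_{k\in S_b}x(k)e^{-j2\pi fk}\Big|\le2\max_{f\in\mathbb Z/(32P)}\Big|\sum_{k\in S_b}x(k)e^{-j2\pi fk}\Big|.\tag{5}$$

We also identify the $N_1=N+P-1\le2N$ relevant instants with a cycle. Then $\mathcal T(x)g$ consists of $N$ entries of a circular convolution $g*x$. For a circular filter $h$, the map $x\mapsto h*x$ has norm $\|\hat h\|_{\sup}$, the maximum of $|\hat h|$ over the DFT frequencies.

Write $X=\mathcal T(s-\mu)$. The constant $C_0$ is chosen last, as large as each step requires.

**Lemma 1:** Fix $\tau\in(0,1]$. With probability at least $1-N^{-3}$, every unit $g$ and every set $I$ of at most $\tau N$ rows satisfy
$$\|(Xg)_I\|\le C\sqrt{\tau N\log(e/\tau)}+C\sqrt{n\log^3N}.$$
In particular, $\tau=1$ gives $\|X\|\le C\sqrt N$.

**Proof:** The function $F(x)=\sup_{g,I}\|(\mathcal T(x)g)_I\|$ is a supremum of linear forms of norm at most $\sqrt P$. By (T2), it suffices to prove the stated bound for $\mathbb EF(x)$ with $x$ standard Gaussian.

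*Discretization.* Partition $[0,\frac12]$ into $P$ equal intervals $I_b$. Band $b$ consists of the DFT frequencies in $\pm I_b$. Let $g^b$ be the real circular filter that agrees with $g$ on this band and vanishes on the others.

If $f_b$ is the center of $I_b$ and $\|g\|=1$, the coefficient of $y^m$ in $\hat g(f_b+y/(4P))$ has norm at most $\sqrt P(\pi/2)^m/m!$. Keep $C\log N$ terms and quantize their coordinates to precision $N^{-4}$. This shows that $\{g^b:\|g\|=1\}$ has a $1/N$-net $\mathcal V_b$, in the norm $\|\hat h\|_{\sup}$, with $\log|\mathcal V_b|\le Cp\log^2N$.

For a unit $g$, choose approximants $v_b\in\mathcal V_b$. Then $\|\sum_b v_b\|^2\le2$. Applying $\sup_{I_b}\phi\le2P\int_{I_b}\phi+\int_{I_b}|\phi'|$ to $\phi=|\hat g|^2$ gives $\sum_b\|\hat v_b\|_{\sup}^2\le CP$.

Rank the bands by decreasing $\|\hat v_b\|_{\sup}$. For $0\le m\le\log_2P$, let $w_m$ be the sum of the $v_b$ with rank in $[2^m,2^{m+1})$. Then
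$$\sum_m2^m\|\hat w_m\|_{\sup}^2\le CP.\tag{6}$$
As $g$ varies, the pair $(w_0+\dots+w_{m-1},\,w_m)$ takes at most $\exp(C2^mp\log^2N)$ values.

*Exposing the bands.* Put $\lambda=2\sqrt{\log(e/\tau)}$ and $\rho(z)=(|z|-\lambda)_+$. For $\|h\|^2\le2$, define
$$\Phi(h)=\Big(\sum_{k}\mathbb E_\gamma\,\rho\big((h*x)_k+\sqrt{2-\|h\|^2}\,\gamma\big)^2\Big)^{1/2},$$
where $k$ runs over the cycle and $\gamma$ is an independent standard normal scalar. The Gaussian tail bound gives $\Phi(0)^2\le16\tau N$.

Suppose $h$ and $w$ occupy disjoint bands and $\|h+w\|^2\le2$. Then $w*x$ is independent of $h*x$, and its entries have variance $\|w\|^2$. Hence
$$\mathbb E[\Phi(h+w)^2\mid h*x]=\Phi(h)^2,$$
so the conditional mean of $\Phi(h+w)$ is at most $\Phi(h)$. Moreover, $\Phi(h+w)$ is $\|\hat w\|_{\sup}$-Lipschitz in the component of $x$ on the bands of $w$. By (T1),
$$\Pr\big(\Phi(h+w)-\Phi(h)>u\|\hat w\|_{\sup}\big)\le e^{-u^2/2}.$$
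Apply this to all the pairs at level $m$, with $u=C\sqrt{2^mp}\log N$. Sum over $m$, and use (6) and Cauchy–Schwarz. Outside an event of probability $N^{-3}$, every unit $g$ satisfies
$$\Phi\Big(\sum_bv_b\Big)\le4\sqrt{\tau N}+C\sqrt{n\log^3N}.$$

By Jensen's inequality, $\|(h*x)_I\|\le\lambda\sqrt{\tau N}+\Phi(h)$. Replacing $\sum_b v_b$ by $g$ costs at most $\|x\|/N$. On the exceptional event, use $F(x)\le\sqrt P\|x\|$ and Cauchy–Schwarz. Each of these two terms contributes $O(1)$ to $\mathbb EF$. ∎

**Lemma 2:** There are constants $\tau\in(0,\frac12]$ and $c_2\in(0,1)$ such that, with probability at least $1-CN^{-3}$, the following holds. For every unit $g$ and real $b$, at least $\tau N$ entries of $\mathcal T(s)g-b\mathbf 1$ have modulus at least $c_2$.

**Proof:** By (A1), the conditional variances of the source samples are at least a constant $v>0$. By (5) and (A2), all blocks satisfy $\|X_b\|^2\le R:=Cn\log N$ outside an event of probability $N^{-10}$. Except for a set of $Z$ of probability $N^{-5}$, that event has conditional probability at most $N^{-5}$. Fix such a $Z$, and let
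$$Y=\sum_{b\ \mathrm{odd}}X_b^TX_b\,1\{\|X_b\|^2\le R\}.$$
The summands are independent. The odd blocks contain at least $N/2$ rows, each with conditional covariance at least $vI$, and $\|X\|_F^2\le4nN$. Thus $\mathbb E[Y\mid Z]\succeq(vN/4)I$. By (T3), $X^TX\succeq(vN/8)I$ except with probability $N^{-3}$.

By (A2), $\|X^T\mathbf 1\|^2\le CnN\log N$ except with probability $N^{-3}$. For $z=Xg$ and all $b$, we obtain
$$\|z-b\mathbf 1\|^2\ge\|z\|^2-(\mathbf 1^Tz)^2/N\ge vN/9.$$

The vectors $z$ and $\mathcal T(s)g$ differ by a constant, so it suffices to treat $z$. Put $c_2=\sqrt v/9$ and suppose that $I=\{k:|z_k-b|\ge c_2\}$ has fewer than $\tau N$ elements. The rows outside $I$ give $|b|\sqrt{N/2}\le\|z\|+c_2\sqrt N$, so $|b|\le C$ by Lemma 1. Then
$$\tfrac13\sqrt{vN}\le c_2\sqrt N+\|z_I\|+C\sqrt{\tau N}.$$
For small $\tau$ and large $C_0$, this contradicts Lemma 1. ∎

The next two lemmas use a labelling of the source samples. Suppose $\sigma\le t\le\frac12$ and $0<\theta\le\delta t^\alpha$. Given $Z$, the law of a sample can be written as
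$$\theta\nu^++\theta\nu^-+(1-2\theta)\nu^0,\tag{7}$$
where $\nu^\pm$ is supported within $t$ of $\pm1$. We may therefore draw three candidates $s^+,s^-,s^0$ from these laws, and select one by a label with probabilities $\theta,\theta,1-2\theta$. The labels are i.i.d. and independent of $Z$ and of the candidates.

**Lemma 3:** Inequality (2) holds for all $g$, with $c_1=c_2/4$, with probability at least $1-0.002/n$.

**Proof:** Put $\beta=\tau c_2^2/400$ and $\theta=C_1n/N$, with $C_1$ large. Let $t=\max\{\sigma,(\theta/\delta)^{1/\alpha}\}$ if $\alpha>0$, and $t=\sigma$ if $\alpha=0$. For large $C_0$, we have $t\le\frac12$ and $\theta\le\delta t^\alpha$.

Fix $a=(i,l)$ and label only source $i$. Condition on $Z$, the candidates and the other sources. Write $s=\bar s+\xi$, where $\bar s$ is the conditional mean. The array $\xi$ vanishes off source $i$. Its entries are independent and centered, are bounded by $2$, and have variance at most $8\theta$.

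Let $A^\pm$ be the set of rows $k$ for which $s_i(k-l)$ has label $\pm$. Let $B$ be $\mathcal T(\xi)$ restricted to the rows $A^+\cup A^-$, with column $a$ removed. We claim that, except with probability $0.001/n^2$:

1. $\|\mathcal T(\xi)\|^2\le\beta N$.
2. $\|B\|^2\le\beta\theta N$.
3. Every halfspace containing at least $\tau N/4$ rows of $\mathcal T(\bar s)$ contains at least $\tau\theta N/16$ rows indexed by each of $A^+$ and $A^-$.

By (5) and Bernstein's tail inequality, all blocks of $\mathcal T(\xi)$ have squared norm at most $R'=C(\theta P\log N+\log^2N)$, except with probability $N^{-5}$. The same then holds for $B$. Also
$$\mathbb E\,\mathcal T(\xi)^T\mathcal T(\xi)\preceq8\theta NI,\qquad\mathbb E B^TB\preceq16\theta^2NI.$$
The second bound holds because the label selecting a row is independent of that row's remaining entries. Truncate the blocks at $R'$ and apply (T3) to each parity. Except with probability $CN^{-5}$,
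$$\|\mathcal T(\xi)\|^2\le C(\theta N+R'\log N),\qquad \frac{\|B\|^2}{\theta N}\le C\Big(\theta+\frac{P\log^2N}{N}+\frac{\log^3N}{C_1n}\Big).$$
Taking $C_1$ and then $C_0$ large proves claim 1, and also claim 2 when $N\le C_1^2n^5$. For larger $N$, use $\mathbb E\|B\|_F^2\le16\theta^2NP$. By Markov's inequality, claim 2 then fails with probability at most $16/(\beta C_1n^3)$.

Each of $A^\pm$ has at least $\theta N/2$ elements, except with probability $e^{-C_1n/8}$, and is uniformly random given its size. Claim 3 follows from (T4) with $\eta=\tau/8$.

Now assume the three claims and the conclusion of Lemma 2. Let $u$ be a unit vector with $u_a=0$, and put $z=\mathcal T(s)u$ and $\bar z=\mathcal T(\bar s)u$. By claim 1, at most $\tau N/2$ entries of $z-\bar z$ exceed $c_2/2$ in modulus. So, for every $b$, at least $\tau N/2$ entries of $\bar z$ are at distance at least $c_2/2$ from $b$.

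Let $b_+$ and $b_-$ be the $\lceil\tau N/4\rceil$-th largest and smallest entries of $\bar z$. Fewer than $\tau N/2$ entries lie outside $[b_-,b_+]$. Taking $b$ to be the midpoint shows that $b_+-b_-\ge c_2$.

By claim 2, fewer than $\tau\theta N/16$ rows in $A^+\cup A^-$ have $|z_k-\bar z_k|>c_2/4$. Claim 3 therefore supplies $k_\pm\in A^\pm$ with $z_{k_+}\ge b_+-c_2/4$ and $z_{k_-}\le b_-+c_2/4$. Comparing the outputs at these two instants gives, for $x,y\ge0$,
$$2r(xe_a+yu)\ge2(1-t)x+c_2y/2.$$
Since $r(-g)=r(g)$, this is (2) for the coordinate $a$. A union bound over $a$ finishes the proof. ∎

**Lemma 4:** Fix $\eta\in(0,\frac12]$, and let $C_0$ also depend on $\eta$. With probability at least $1-2N^{-3}$, every unit $g$ satisfies
$$r(g)\ge2\Lambda(g)-\|g\|_\infty-11\eta.$$

**Proof:** Constants in this proof may depend on $\eta$.

*Symmetrization.* Label all samples as in (7), with $t=\eta$ and $\theta=\psi:=\delta\eta^\alpha$. Obtain $s'$ by redrawing the signs of the nonzero labels, and put $x=(s-s')/2$. The records $s,s'$ are conditionally i.i.d. Hence, for every symmetric convex set $E$,
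$$\Pr(s\in E)^2\le\Pr(s,s'\in E)\le\Pr(x\in E).\tag{8}$$
Condition on the candidates. Then $x_a=\beta_a\zeta_a$, where the $\beta_a\in[1-\eta,1]$ are fixed and the $\zeta_a\in\{0,\pm1\}$ are i.i.d. with $\Pr(\zeta_a=1)=\Pr(\zeta_a=-1)=\psi/2$.

*One output sample.* There is $\pi_0>0$ such that every array $h$ with $\|h\|\le1$ satisfies
$$\Pr\big(\langle h,x\rangle\ge2\|h\|-\|h\|_\infty-4\eta\big)\ge\pi_0.\tag{9}$$
We use a head and tail split, as in [12]. Let $h'$ consist of the $m$ entries of $(h_a\beta_a)$ of largest modulus, and let $h''$ be the remainder.

If $\|h''\|>\eta$, then $\langle h'',\zeta\rangle$ has variance at least $\psi\eta^2$ and summands bounded by $m^{-1/2}$. For a large fixed $m$, the Berry–Esseen theorem shows that it exceeds $2$ with probability bounded below. Independently, $\langle h',\zeta\rangle\ge0$ with probability at least $\frac12$.

If $\|h''\|\le\eta$, then $\langle h,x\rangle\ge\|h'\|_1$ with probability at least $\frac12(\psi/2)^m$. Since $\|h'\|^2\le\|h'\|_1\|h'\|_\infty$,
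$$\|h'\|_1\ge2\|h'\|-\|h'\|_\infty\ge2\|h\|-\|h\|_\infty-4\eta.$$
This proves (9). Put $\kappa=\eta\pi_0/4$.

*Removing the spectral peaks.* Fix a unit $g$ with $y=y(g):=2\Lambda(g)-\|g\|_\infty-10\eta>0$. Define the symmetric convex set
$$E_g=\big\{x:\operatorname{dist}\big(\mathcal T(x)g,\ \mathbb R\mathbf 1+[-y,y]^N\big)\le\kappa\sqrt N\big\}.$$
Let $\omega(Q)$ be the fraction of DFT frequencies at which $|\hat g|>Q$. Parseval's identity gives $\sum_{m\ge0}4^m\omega(2^m)\le4/3$. So for any $\gamma_0>0$ there is a level $Q$ with
$$1/\eta\le Q\le Q_0(\eta,\gamma_0),\qquad Q^2\omega(Q)\le\gamma_0.$$

Let $h$ be the circular filter with response $\hat g\,1\{|\hat g|\le Q\}$. The removed response has average modulus at most $1/Q\le\eta$. The DFT average of $|\hat g|$ differs from $\Lambda(g)$ by at most $2\pi P/N_1\le\eta$. Hence
$$\|h\|_\infty\le\|g\|_\infty+\eta,\qquad\Lambda(g)-2\eta\le\|h\|\le1.$$
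By (9) and symmetry, each entry of $h*x$ is at least $y+\eta$ with probability at least $\pi_0$, and is at most $-y-\eta$ with the same probability.

Restrict $h*x$ to the $N$ observed rows. For any fixed $w\in\mathbb R^N$, the function
$$D_w(x)=\operatorname{dist}(h*x-w,[-y,y]^N)$$
therefore has mean at least $\eta\pi_0\sqrt N=4\kappa\sqrt N$. It is convex and $Q$-Lipschitz, so (T1) gives
$$\Pr(D_w\le2\kappa\sqrt N)\le Ce^{-c\kappa^2N/Q^2}.\tag{10}$$
Similarly, $\|h*x\|\le2\sqrt N$ except with probability $Ce^{-cN/Q^2}$.

Suppose this norm bound holds and $x\in E_g$. Then $D_w(x)\le\kappa\sqrt N$ for some $w$ in the span of $\mathbf 1$ and the sinusoids at the removed frequencies, and $\|w\|\le5\sqrt N$. These vectors $w$ have a $\kappa\sqrt N$-net of size at most $(15/\kappa)^{1+2\gamma_0N/Q^2}$. Since $\kappa$ does not depend on $\gamma_0$, we can choose $\gamma_0$ small enough for a union bound in (10). Together with (8), this yields
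$$\Pr(s\in E_g)\le Ce^{-cN}.$$

*All filters.* Take a net of the unit sphere with a small constant mesh $\rho$ and at most $(3/\rho)^n$ points. For large $C_0$, except with probability $N^{-3}$, we have $s\notin E_{g'}$ for every net point $g'$ with $y(g')>0$. By Lemma 1, we may also assume $\rho\|X\|\le\kappa\sqrt N$.

Let $\|g-g'\|\le\rho$. If $r(g)<y(g')$, then $s\in E_{g'}$, which is excluded. So $r(g)\ge y(g')\ge y(g)-3\rho$, and it suffices to take $\rho\le\eta/3$. ∎

**Proof of Proposition 1:** Lemma 3 gives (2). For a unit $g$, it implies
$$r(g)\ge\|g\|_\infty-t\Lambda(g)+c_1d(g).\tag{11}$$
If $d(g)\le c_1/2$, then $\|g\|_\infty\ge1-d(g)^2\ge\Lambda(g)-c_1d(g)/2$, and (3) follows. Otherwise, average (11) with Lemma 4 for $11\eta=c_1^2/4$. The terms $\|g\|_\infty$ cancel and $11\eta\le c_1d(g)/2$, which again gives (3). The failure probabilities sum to less than $0.01/n$. ∎

### 3.3. The rate $n/N$ is optimal

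Independent uniform sources satisfy (A1) and (A2) with $\alpha=K=1$, $\delta=\frac12$ and $\sigma=0$. The next theorem therefore matches Theorem 1 for $\alpha=1$.

**Theorem 2:** Let $q=p\ge2$, $L=M$ and $N\ge n\log^3N$. Let the source samples be i.i.d. uniform on $[-1,1]$. For every rule that computes a separator with nonzero rows from the record, there is an equalizable channel for which $\operatorname{Err}\ge cn/N$ with probability at least $1/3$. Here $c$ is absolute.

**Proof:** Split the sources into groups of sizes $p_1=\lceil p/2\rceil$ and $p_2=\lfloor p/2\rfloor$. Take
$$\mathbb H=\begin{bmatrix}I&\mathbb A\\0&I\end{bmatrix},$$
whose inverse is obtained by negating $\mathbb A$. Each row $a_i$ of $\mathbb A$ has $m=p_2L\ge n/6$ coefficients. Draw them independently and uniformly from $\{\pm\rho/\sqrt m\}$, where $\rho=m/(2500N)$.

The matrix Rademacher bound [14] gives $\Pr(\|\mathbb A(f)\|\ge u)\le pe^{-u^2/(4\rho^2)}$. By the grid argument in (5), $\sup_f\|\mathbb A(f)\|\le0.1$ with probability at least $0.99$.

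*The record reveals little about the signs.* Disclose the second group of sources at all times, and condition on it. Given $\mathbb A$, the remaining observations are independent, and there are at most $2Np_1$ of them. Each has the form $Y=S+V$, where $S$ is uniform, $V$ is independent of $S$, and $\mathbb EV^2\le\rho^2$.

Direct integration gives $\mathbb E(|Y|-1)_+\le\mathbb EV^2/4$. Comparing with the density proportional to $e^{-(|y|-1)_+/\rho}$ bounds the differential entropy:
$$h(Y)-h(S)\le\log(1+\rho)+\rho/4\le5\rho/4.$$
The mutual information between the $p_1m$ independent signs and the data is thus at most $0.001\,p_1m$. It dominates the sum of the informations of the individual signs. By Pinsker's inequality, any guess has an expected fraction of wrong signs of at least $\frac12-\sqrt{0.0005}>0.45$. Consequently, that fraction is at most $0.05$ with probability below $0.6$.

*An accurate separator would reveal them.* Write a separator row as $w=(w_1,w_2)$, so that $g=(w_1,\ w_1\mathbb A+w_2)$. For $i\le p_1$, suppose exactly one row has its largest tap in column $i$, at some delay $l$. Estimate $a_i$ by $-w_2$, advanced by $l$ and divided by that tap. Otherwise guess arbitrarily.

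Suppose $\sup_f\|\mathbb A(f)\|\le0.1$ and $\operatorname{Err}\le\rho/3000$. All but $p/100$ rows of $\mathbb G$ are then, after scaling, within $\eta=\rho/30$ of their assigned unit vectors. For these rows $\|w-g\|\le0.1$, so the largest tap of $w$ is at the assigned position. If this position is $(i,l)$ with $i\le p_1$, the resulting estimate of $a_i$ has error at most
$$\frac{1.1\eta+\eta\rho}{1-\eta}\le\frac\rho{10}.$$
At most one percent of its signs are wrong. The other rows spoil at most $p/50\le p_1/25$ estimates. Overall, at most five percent of the signs are wrong.

It follows that $\Pr(\operatorname{Err}\le\rho/3000)\le0.61$ under the prior. Some channel in its support satisfies the claim. ∎

### 3.4. Channels without an FIR inverse

The next result includes single-channel, nonminimum-phase blind deconvolution.

**Corollary 1:** Assume (A1), (A2) and $q=p$. Let $\mathbb H$ be causal, with taps satisfying $\|H(l)\|\le B\gamma^l$ for some $\gamma<1$, and with $\sup_f\|\mathbb H(f)^{-1}\|\le B$. Let the constants also depend on $B$ and $\gamma$. Take $M=\lceil C_2\log N\rceil$ and $n=2pM$. If $N\ge C_0n\log^3N$ and $\sigma\le1/C_0$, the error bound of Theorem 1 holds with $\varepsilon+N^{-2}$ in place of $\varepsilon$. For $\alpha=1$ and $\sigma=0$, maximizers have error $O(p\log N/N)$.

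**Proof:** Let $g=w\mathbb H$ have unit norm. Then $\|w\|\le B$, so for large $C_2$ the taps of $g$ beyond the first $2M$ have $\ell_1$ norm at most $N^{-2}$. Apply Proposition 1 to the truncation. Inequality (3), and (2) at the largest tap, hold for $g$ with an additive loss $O(N^{-2})$. In particular $r(g)\ge c$, so this loss costs $O(pN^{-2})$ in the bounds on $J_0$.

The inverse of $\mathbb H$ is analytic and bounded on an annulus determined by $B$ and $\gamma$, so its coefficients decay exponentially. Truncating it to $M$ central taps and delaying it gives a separator with $J_0\ge-CpN^{-2}$. The proof of Theorem 1 now applies with $\Delta+CN^{-2}$ in place of $\Delta$. ∎

## 4. IMPLEMENTATION

We return to equalizable FIR channels.

**Computing the projector.** Let $\mathbb W_*$ be perfect and $\mathbb G_*=\mathbb W_*\mathbb H$. The rows of
$$z^{-(P-1)}\big(I-\mathbb H\mathbb G_*^{-1}\mathbb W_*\big)$$
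have order at most $2P-2$ and span the left null space of $\mathbb H(f)$ at every frequency. Their outputs are constant.

Conversely, let $w$ have order at most $2P-2$ and constant output on $k=2P+1,\dots,N$. Then $w\mathbb H$ has length at most $3P$ and zero sample range. Apply Proposition 1 with $3P$ taps and $N-2P$ outputs, enlarging $C_0$. Except with an additional probability $0.01/n$, every such $w$ satisfies $w\mathbb H=0$. Thus one null space computation on the record determines $\Pi$ exactly.

**Refining a rough separator.** Minimizing an output's peak under a linear constraint goes back to [16]. Here the constraint comes from linearizing the first term of (1) at an initial separator $\mathbb W_0$.

**Corollary 2:** Let $\mathbb W_0\mathbb H=(I+\mathbb U)\mathbb G_*$, where $\mathbb G_*$ is the overall system of a perfect separator with unit gains, and $\sup_f\|\mathbb U(f)\|\le c_1/8$. For each $i$, minimize the sample output range over rows $w$ of order $M-1$, subject to
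$$\int_{-1/2}^{1/2}\Big[\hat w\,\Pi\mathbb W_0^H(\mathbb W_0\Pi\mathbb W_0^H)^{-1}\Big]_i\,df=1.$$
This is a linear program. On the event of Proposition 1, every solution has overall response $xe+u$, where $e$ is row $i$ of $\mathbb G_*$, $u\perp e$, $x\neq0$ and $\|u\|\le C\varepsilon|x|$.

**Proof:** The constraint reads $\int[\hat g\,\mathbb G_*^{-1}(I+\mathbb U)^{-1}]_i\,df=1$. It has the form $\langle\varphi,g\rangle=1$ with $\|\varphi-e\|\le c_1/4$. Put $\varphi_0=\langle\varphi,e\rangle\ge3/4$. The response $e/\varphi_0$ is feasible, so (2) and the constraint give
$$(1-t)|x|+c_1\|u\|\le r(g)\le1/\varphi_0\le|x|+\tfrac{c_1}2\|u\|.$$
Hence $\|u\|\le2t|x|/c_1$. The constraint excludes $g=0$, so $x\ne0$. ∎

## 5. EXAMPLES AND CONCLUSION

Let $Z$ be a stationary Gaussian vector process with spectrum at most $\lambda I$. Let $\phi:\mathbb R\to[-1,1]$ be 1-Lipschitz, and let $\delta<\frac12$. Generate the source samples independently given $Z$, in either of two ways.

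- **Continuous sources.** Put $s_i(k)=\phi(Z_i(k))$ with probability $1-2\delta$, and otherwise draw it uniformly from $[-1,1]$. Then $\alpha=1$ and the error is $O(n/N)$.
- **Correlated binary symbols.** Draw $s_i(k)\in\{\pm1\}$ with conditional mean $(1-2\delta)\phi(Z_i(k))$. Then $\alpha=0$ and recovery is exact.

In both cases $\sigma=0$, and Hoeffding's lemma with Gaussian concentration gives (A2) with $K^2=1+\lambda$. Both families allow strong correlation in space and time.

For sources satisfying (A1) and (A2), the exponential record length of the earlier theory can thus be replaced by a nearly linear one. For $\alpha=1$, $\sigma=0$ and $p\ge2$, the objective of [1] attains the best possible order of error without knowing the source law.

The results have limits. The constants are large and have not been optimized, and we do not know whether the factor $\log^3N$ can be removed. We do not treat general sensor noise, and we do not claim (A1) for the Copula-t sources simulated in [1]. Theorem 1 concerns global and near-global maximizers, and Corollary 2 needs an initial separator.
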